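\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\spr}{\operatorname{sp}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Dd}{\Delta_{\rm diff}}
\newcommand{\Dr}{\Delta_{\rm rat}}
\newcommand{\CVP}{\mathrm{CVP}_\infty}

\title{Integral Stable Allocations with Minimum Utility Gap\\ and the Closest Vector Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sheng and Yokoi showed that one can find in polynomial time a many-to-many stable matching that minimizes the difference, or the ratio, between the largest and smallest utilities of $k$ designated agents. They asked how far this extends to other models with a compact rotation poset. We show that, unless $\mathrm P=\mathrm{NP}$, it already fails for {\em integral stable allocations}, where a pair may be used several times and all numbers are written in binary.

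For linear utilities consistent with the preferences, approximating the minimum difference is equivalent to approximating the closest vector problem in the $\ell_\infty$ norm. Both reductions preserve the factor $\gamma>1$, keep the dimension linear in $k$, and run in polynomial time when $\gamma$ and $1/(\gamma-1)$ are polynomially bounded. In particular, approximation within $k^{c/\log\log k}$ is NP-hard for some $c>0$, even when we compare the average ranks of agents on one side of a disjoint union of $2\times2$ markets.

For linear utilities we also give a polynomial-time $2^{O(k)}$-approximation and an exact fixed-parameter algorithm. The ratio version (with positive utilities) and the difference version over all agents are NP-hard as well, but both admit fully polynomial-time approximation schemes.
\end{abstract}

\section{Introduction}

A two-sided market with strict preferences always has a stable matching \cite{GS62}, and it may have exponentially many. Choosing a fair one among them is a classical problem. We call the two sides students and laboratories, denote them by $S$ and $L$, and refer to members of either side as agents.

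The main tool for such problems is the rotation poset, which describes all stable matchings in polynomial space. With it one can efficiently minimize any linear cost \cite{ILG87} or the worst rank received by an agent \cite{Gus87}. Minimizing the imbalance between the total ranks of the two sides, however, is NP-hard \cite{Kato93}.

Sheng and Yokoi \cite{SY26} recently added the {\em utility gap} to the tractable objectives. Given a set $A$ of agents in a many-to-many market, their algorithm finds a stable matching minimizing the difference, or the ratio, between the largest and smallest utilities in $A$. It rests on two facts: the rotation poset is small, and the rotations involving any one agent form a chain. They asked how far their result extends, in particular to models with choice functions that have a compact poset representation.

The nearest such model is the {\em stable allocation} model of Ba\"{\i}ou--Balinski \cite{BB02}. It differs from many-to-many matching in that a pair may be used several times, as when a student divides working hours among laboratories. Both structural facts remain true. Linear costs can still be minimized in polynomial time, even when the numbers are written in binary \cite{DM10}.

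In this paper, we show that the utility gap does not survive this step, and we identify the problem that it turns into.

\subsection*{Our Contribution}

We consider integral stable allocations with linear utilities. These include the total utility and the average value, the two examples in \cite{SY26}. Let $k=|A|$, and let $\CVP$ denote the closest vector problem for point lattices in the $\ell_\infty$ norm. Our main result consists of two reductions for the difference version.
\begin{itemize}
\item Approximating $\CVP$ in dimension $d$ within $\gamma\geq1$ reduces in polynomial time to approximating the minimum gap within $\gamma$, with $k=2d+1$ (Theorem~\ref{thm:lower}). The market is a disjoint union of $2\times2$ markets, $A\subseteq L$, and agents are compared by the average rank of their partners. The lattice is thus encoded entirely in the capacities and multiplicities.
\item Approximating the minimum gap within $\gamma>1$, in an arbitrary market, reduces to approximating $\CVP$ in dimension $k+1$ within $\gamma$ (Theorem~\ref{thm:upper}). The time is polynomial in the input size, $\gamma$, and $1/(\gamma-1)$.
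\end{itemize}
By known results on lattices, approximation within $k^{c/\log\log k}$ is therefore NP-hard for some $c>0$, while the promise problem for some factor $O(\sqrt{k\log k})$ lies in coNP. We also obtain a polynomial-time $2^{O(k)}$-approximation, which in particular decides whether the gap can be zero, and an exact algorithm running in $k^{O(k)}$ times polynomial time (Theorem~\ref{thm:algorithms}).

Binary encoding is essential for the lower bound, since the algorithm of \cite{SY26} extends to allocations in pseudo-polynomial time. Linearity is essential for the upper bounds. With general value oracles, every finite approximation factor requires exponentially many queries in a market with eight agents (Appendix~\ref{app:other}).

\paragraph*{Proof Overview.}
In a $2\times2$ market with capacities $q$, the average rank of a laboratory moves in steps of $1/q$. Balancing several such markets means choosing fractions $z_0/q_0,\dots,z_d/q_d$ that are close together. We choose the denominators, and a range for $z_0$, so that the differences of these fractions form an almost undistorted copy of a given translated lattice.

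For the converse, we split the utility axis at polynomially many values. Between two consecutive values, the attainable utility vectors are exactly the points of a translated lattice. An approximately closest vector might lie outside the range where this description holds. We prevent this by searching in windows that shrink geometrically toward the ends of the range.

\paragraph*{Comparison with Related Objectives.}
For matchings, one algorithm handles both the difference and the ratio, and the case $A\subseteq L$ has additional submodular structure \cite{SY26}. For allocations the picture is different. The ratio version is NP-hard but has a fully polynomial-time approximation scheme (FPTAS). The difference version has no constant-factor approximation for $A=L$ unless $\mathrm P=\mathrm{NP}$, yet it has an FPTAS as soon as one student is added to $A$ (Section~\ref{sec:comparison}).

\subsubsection*{Further Related Work}

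Rotations for stable allocations were developed by Dean--Munshi \cite{DM10} and extended to integer choice functions by Karzanov \cite{Kar25a,Kar25b}. Other nonlinear objectives over stable matchings are studied by Gilbert--Spanjaard \cite{GS18} and Cs\'aji--Sun \cite{CS26}. Minimizing a range by repeated interval tests goes back to Martello et al.\ \cite{MPTW84}.

The arithmetic in our reductions has a long history. Lagarias \cite{Lag85} proved that simultaneous Diophantine approximation is NP-hard, and related hardness results are due to Eisenbrand--Rothvo\ss{} \cite{ER09} and Deppert--Jansen--Klein \cite{DJK20}. Paz--Schnorr \cite{PS87} approximated arbitrary lattices by lattices with a cyclic factor group, and Sloane--Vaishampayan--Costa \cite{SVC11} approximated them by projections of the cubic lattice.

The closest work to ours is that of Martin \cite{Mar20}, who gave factor-preserving reductions between short vector problems and simultaneous approximation, including inhomogeneous versions. The perturbed inverse matrix in Lemma~\ref{lem:encoding} is an idea taken from \cite{PS87,Mar20}. We add the encoding of the lattice and its target by capacities, and the reduction from a general rotation poset. In the problems of \cite{Mar20}, the multiplier is unrestricted or may exceed its range by the approximation factor, whereas an allocation must respect its bounds exactly. To handle this, we combine the extra lattice coordinate used in \cite{LLL82,Lag85} with a geometric subdivision similar to that of Eisenbrand--H\"ahnle--Niemeier \cite{EHN11}.

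\section{Problem Setting}

A {\em market} consists of a set $E\subseteq S\times L$ of acceptable pairs, a positive integer {\em multiplicity} $c_e$ for each $e\in E$, and, for each agent $a$, a positive integer {\em capacity} $q_a$ and a strict order $\succ_a$ on the set $E_a$ of pairs containing $a$. All numbers are written in binary.

An {\em allocation} is a vector $x\in\Z^E$ with $0\leq x\leq c$ and $x(E_a)\leq q_a$ for every $a$, where $x(E_a)=\sum_{e\in E_a}x_e$. Thus allocations are always integral in this paper. A pair $e$ {\em blocks} $x$ if $x_e<c_e$ and each of its two agents $a$ satisfies one of the following:
\begin{itemize}
\item $x(E_a)<q_a$; or
\item $x_f>0$ for some $f\in E_a$ with $e\succ_a f$.
\end{itemize}
An allocation is {\em stable} if no pair blocks it. The case $c\equiv1$ is the model of \cite{SY26}.

We are also given a set $A$ of $k\geq1$ agents. Each $a\in A$ has rational weights $w_a$ on $E_a$ such that $e\succ_a f$ implies $w_a(e)\geq w_a(f)$. Its utility is
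\[
u_a(x)=\sum_{e\in E_a}w_a(e)x_e,
\]
and we write $u(x)=(u_a(x))_{a\in A}$. Utilities have this linear form everywhere except in Theorem~\ref{thm:nonlinear}. The total $x(E_a)$ is the same in all stable allocations (see Section~\ref{sec:prelim}), so averages are covered by rescaling $w_a$. In particular, {\em average-rank utility}, which is minus the average rank of the units that $a$ receives, is linear. The first choice has rank $1$.

The {\em difference version} and the {\em ratio version} ask for a stable allocation minimizing
\[
\Dd(x)=\max_{a\in A}u_a(x)-\min_{a\in A}u_a(x)
\qquad\text{and}\qquad
\Dr(x)=\frac{\max_{a\in A}u_a(x)}{\min_{a\in A}u_a(x)},
\]
respectively. In the ratio version, utilities are assumed to be positive in all stable allocations. A {\em $\gamma$-approximate} solution has value at most $\gamma$ times the optimum.

\section{Preliminaries}
\label{sec:prelim}

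We first recall the structure of stable allocations. Let $(\R,\unlhd)$ be a poset with a positive integer $\tau_\rho$ for each $\rho\in\R$. A vector $\lambda\in\Z^{\R}$ with $0\leq\lambda\leq\tau$ is {\em closed} if $\rho\lhd\rho'$ and $\lambda_{\rho'}>0$ imply $\lambda_\rho=\tau_\rho$.

\begin{theorem}[Rotation-poset representation \cite{DM10}; see also \cite{Kar25a}]
\label{thm:rotations}
Given a market, one can compute in polynomial time a stable allocation $x^0$ and a poset $(\R,\unlhd)$ of {\em rotations}, each with a positive integer $\tau_\rho$ and a vector $\chi^\rho\in\{0,\pm1\}^E$, such that the following hold.
\begin{description}
\item[\normalfont(i)] The support of $\chi^\rho$ is a simple cycle with alternating signs. Each student on it prefers its $-1$ pair to its $+1$ pair, and each laboratory on it has the opposite preference.
\item[\normalfont(ii)] The map $\lambda\mapsto x^\lambda=x^0+\sum_\rho\lambda_\rho\chi^\rho$ is a bijection from closed vectors to stable allocations.
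\item[\normalfont(iii)] The rotations whose cycles pass through an agent $a$ form a chain $\C(a)$.
\end{description}
\end{theorem}

Property (iii) restates the fact that rotations exposed at the same allocation are vertex-disjoint: two incomparable rotations are both exposed once their predecessors have been fully applied. The representation is often stated for real $\lambda$ and real allocations. The integral form follows because partly applied rotations are pairwise incomparable, and hence disjoint. By (i) and (ii), $x(E_a)$ does not depend on the stable allocation $x$.

We next recall two results on point lattices. We write $\|\cdot\|$ for the $\ell_\infty$ norm and for the matrix norm it induces. An instance of $\CVP$ in {\em dimension} $d$ consists of a basis of a lattice $\Lambda\subseteq\Q^d$, of any rank, and a target $y\in\Q^d$. The task is to find $v\in\Lambda$ minimizing $\|v-y\|$. For any minimization problem, its {\em $\gamma$-promise problem} asks, given $r>0$, to distinguish optimum at most $r$ (yes) from optimum greater than $\gamma r$ (no).

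\begin{theorem}[Dinur \cite{Din02}]
\label{thm:dinur}
For some constant $c>0$, it is NP-hard to approximate $\CVP$ within $d^{c/\log\log d}$.
\end{theorem}

\begin{theorem}[Peikert \cite{Pei08}]
\label{thm:peikert}
For some $\gamma=O(\sqrt{d\log d})$, the $\gamma$-promise problem of $\CVP$ is in $\mathrm{coNP}$.
\end{theorem}

\section{Lower Bound}

This section reduces $\CVP$ to the difference version. We first describe the building block and then choose its numbers.

\subsection{A Market with One Rotation}

For integers $0\leq\alpha<\beta\leq q$, the {\em gadget} $G(q,\alpha,\beta)$ has students $s,s'$ and laboratories $\ell,\ell'$, all of capacity $q$. It has the usual cyclic preferences, which also appear in the examples of \cite{SY26}:
\[
s:\ell\succ\ell',\qquad s':\ell'\succ\ell,\qquad \ell:s'\succ s,\qquad \ell':s\succ s'.
\]
The pairs $(s,\ell)$ and $(s',\ell')$ have multiplicity $q-\alpha$. The other two pairs have multiplicity $\beta$.

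\begin{lemma}
\label{lem:gadget}
The stable allocations of $G(q,\alpha,\beta)$ correspond to the integers $z\in[\alpha,\beta]$, called {\em states}. In state $z$, both laboratories have average rank $2-z/q$, and both students have average rank $1+z/q$.
\end{lemma}

\begin{proof}
An allocation fills all four capacities if and only if it gives $z$ units to each of $(s,\ell')$ and $(s',\ell)$ and $q-z$ units to each other pair, with $\alpha\leq z\leq\beta$. Such an allocation is stable, because every pair is the last choice of one of its agents, and that agent is full. The totals $x(E_a)$ are the same in all stable allocations, so there are no others. The average ranks follow directly.
\end{proof}

\subsection{Encoding a Lattice in the Capacities}

For $g\in\mathbb R^d$, define its {\em spread} by
\[
\spr(g)=\max\{0,g_1,\dots,g_d\}-\min\{0,g_1,\dots,g_d\}.
\]
This is a norm, and $\|g\|\leq\spr(g)\leq2\|g\|$.

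Consider a disjoint union of gadgets indexed by $0,\dots,d$, with capacities $q_0,\dots,q_d$. Let $A$ contain one laboratory from each gadget, with average-rank utility. We call this a {\em gadget instance}. If the stable allocation $x$ has states $z_0,\dots,z_d$, then Lemma~\ref{lem:gadget} gives
\begin{equation}
\label{eq:gap}
\Dd(x)=\spr(\delta),\qquad\text{where }\delta_i=\frac{z_i}{q_i}-\frac{z_0}{q_0}\quad(i=1,\dots,d).
\end{equation}

\begin{lemma}
\label{lem:encoding}
Let $\Lambda\subseteq\Z^d$ be a lattice of rank $d$, let $y\in\Z^d\setminus\Lambda$, and let $\eta\in(0,1)$ be rational. In polynomial time, one can construct a gadget instance with $d+1$ gadgets, a number $\kappa>0$, and a polynomial-time computable map $x\mapsto v(x)$ from its stable allocations to $\Lambda$ such that:
\begin{description}
\item[\normalfont(i)] every stable allocation $x$ satisfies $|\kappa\Dd(x)-\spr(v(x)-y)|\leq\eta\spr(v(x)-y)$;
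\item[\normalfont(ii)] every $v\in\Lambda$ with $\spr(v-y)\leq\spr(y)$ equals $v(x)$ for some stable allocation $x$.
\end{description}
\end{lemma}

\begin{proof}
Compute an upper triangular integer matrix $B$ with $\Lambda=B\Z^d$, using the Hermite normal form \cite{KB79}. Let $P$ be the $d\times d$ matrix with ones immediately below the diagonal and zeros elsewhere. Put
\[
Y=\|y\|\geq1,\qquad H=\lceil18Y/\eta\rceil,\qquad M=H\,\|B\|\,|\det B|,\qquad C=MB^{-1}+P.
\]
The matrix $C$ is integral. It is nonsingular, because $BC=MI+BP$ and $\|BP\|\leq M/H$. Let $Q=|\det C|$ and $\theta=C^{-1}e_1$, so that $Q\theta\in\Z^d$.

For $i<d$, the $i$th column of $C$ is $e_{i+1}$ plus an integer combination of $e_1,\dots,e_i$. By induction on $i$, every unit vector lies in $C\Z^d+\Z e_1$. Since $Qe_1\in C\Z^d$, we obtain
\begin{equation}
\label{eq:cyclic}
\Z^d=\{Cn-je_1\mid n\in\Z^d,\ j\in\{0,\dots,Q\}\}.
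\end{equation}

We now define the market. Set
\[
\alpha=HQ,\qquad m=H(\lceil\|\theta\|\rceil+Y),\qquad q_0=M\alpha,\qquad q_i=q_0(m+\theta_i)+y_i\quad(i=1,\dots,d).
\]
Each $q_i$ is an integer because $Q$ divides $q_0$. It is positive because
\begin{equation}
\label{eq:almost}
\left|\frac{q_i}{mq_0}-1\right|\leq\frac{\|\theta\|+Y}{m}\leq\frac1H.
\end{equation}
Gadget $0$ is $G(q_0,\alpha,\alpha+Q)$, and gadget $i\geq1$ is $G(q_i,0,q_i)$. Let $\kappa=Mmq_0$. All these numbers have polynomial length.

Take any integers $z_0,\dots,z_d$ with $z_0=\alpha+j$ and $0\leq j\leq Q$. For the moment, we do not require $0\leq z_i\leq q_i$ for $i\geq1$. Define
\begin{equation}
\label{eq:decode}
n_i=z_i-mz_0-\alpha\theta_i\in\Z,\qquad \zeta=n-j\theta,\qquad v=B(Cn-je_1)=BC\zeta\in\Lambda.
\end{equation}
When the $z_i$ are the states of $x$, this $v$ is $v(x)$. With $\delta$ as in \eqref{eq:gap}, we have
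\[
q_i\delta_i=z_i-z_0\Bigl(m+\theta_i+\frac{y_i}{M\alpha}\Bigr)=\zeta_i-\Bigl(1+\frac j\alpha\Bigr)\frac{y_i}{M}.
\]
Hence $\kappa\delta_i=(mq_0/q_i)\,g_i$, where $g=M\zeta-(1+j/\alpha)y$.

We compare $g$ with $v-y$. Let $R=\|v-y\|$. Since $y\notin\Lambda$, we have $R\geq1$, and so $\|v\|\leq R+Y\leq2YR$. From $v=M\zeta+BP\zeta$ we get $\|v-M\zeta\|\leq\|M\zeta\|/H$. This implies $\|M\zeta\|\leq2\|v\|$, and thus $\|v-M\zeta\|\leq4YR/H$. As $j/\alpha\leq1/H$, it follows that
\[
\|g-(v-y)\|\leq5YR/H\qquad\text{and}\qquad\|g\|\leq2R.
\]
By \eqref{eq:almost}, $|mq_0/q_i-1|\leq2/H$. Therefore
\begin{equation}
\label{eq:error}
\|\kappa\delta-(v-y)\|\leq\frac{4R}{H}+\frac{5YR}{H}\leq\frac{\eta R}{2}.
\end{equation}
Thus $\spr(\kappa\delta-(v-y))\leq\eta R\leq\eta\spr(v-y)$. The triangle inequality and \eqref{eq:gap} give (i).

For (ii), let $v\in\Lambda$ satisfy $\spr(v-y)\leq\spr(y)$, so that $R\leq2Y$. By \eqref{eq:cyclic}, $v$ arises through \eqref{eq:decode} from some integers $z_0,\dots,z_d$ with $\alpha\leq z_0\leq\alpha+Q$. By \eqref{eq:error}, $\|\delta\|\leq4Y/\kappa<1/M$. Since $1/M\leq z_0/q_0\leq2/M$, we have $0<z_i/q_i<3/M<1$ for every $i\geq1$. Hence all $z_i$ are states of their gadgets.
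\end{proof}

\begin{theorem}
\label{thm:lower}
Given an instance of $\CVP$ in dimension $d$ and a rational $\gamma\geq1$, one can construct in polynomial time a gadget instance with $k=2d+1$ such that any $\gamma$-approximate solution of its difference version yields, in polynomial time, a $\gamma$-approximate closest vector.
\end{theorem}

\begin{proof}
Scale the instance $(\Lambda,y)$ to be integral. Lattice membership can be tested in polynomial time, so assume $y\notin\Lambda$. Write $Y=\|y\|$ and $\gamma=\gamma_1/\gamma_2$ with positive integers $\gamma_1,\gamma_2$.

Let $\Lambda_1=\{(v,-v)\mid v\in\Lambda\}$ and $y'=(y,-y)$. Then $\spr((v,-v)-y')=2\|v-y\|$. Compute integer vectors forming a basis of the orthogonal complement of $\Lambda_1$, and multiply them by $W=8d\gamma_1Y$. Together with $\Lambda_1$, they generate a lattice $\Lambda'\subseteq\Z^{2d}$ of full rank. Every $v'\in\Lambda'\setminus\Lambda_1$ has Euclidean length at least $W$, and hence
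\begin{equation}
\label{eq:far}
\spr(v'-y')\geq W/(2d)-Y>2\gamma Y.
\end{equation}
Let $D=\min_{v'\in\Lambda'}\spr(v'-y')$. Then $D\leq\spr(y')=2Y$, so \eqref{eq:far} gives $D=2\min_{v\in\Lambda}\|v-y\|$.

Apply Lemma~\ref{lem:encoding} to $(\Lambda',y')$ with $\eta=1/(7\gamma_1Y)$. The optimum of the resulting instance is at most $(1+\eta)D/\kappa$. Thus any $\gamma$-approximate solution $x$ satisfies
\[
\spr(v(x)-y')\leq\frac{1+\eta}{1-\eta}\,\gamma D\leq\gamma D+6\eta\gamma Y<\gamma D+\frac1{\gamma_2}.
\]
Both $\spr(v(x)-y')$ and $\gamma D$ are integer multiples of $1/\gamma_2$, so $\spr(v(x)-y')\leq\gamma D$. By \eqref{eq:far}, $v(x)=(v,-v)$ for some $v\in\Lambda$, and this $v$ is $\gamma$-approximate.
\end{proof}

\begin{corollary}
\label{cor:hard}
For some constant $c>0$, it is NP-hard to approximate the difference version within $k^{c/\log\log k}$. This holds for disjoint unions of $2\times2$ markets with average-rank utilities and $A=L$.
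\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:dinur} and~\ref{thm:lower}. The two laboratories of a gadget have the same utility, so taking $A=L$ doubles $k$ and leaves the objective unchanged.
\end{proof}

Any stronger hardness factor for $\CVP$ transfers in the same way, as does any factor for the shortest vector problem in $\ell_\infty$, by \cite{GMSS99}. A recent preprint of Hair--Sahai \cite{HS26} gives polynomial hardness factors for shortest vectors in $\ell_p$ norms with $p>2$; our results do not depend on it.

\section{Converse Reduction}
\label{sec:upper}

We now show that general markets are no harder to approximate than $\CVP$. In this section and in the later algorithms, we multiply all weights by a common positive integer so that they become even integers.

\subsection{Structural Observations}

For $a\in A$, write $\C(a)=\{\rho_1\lhd\rho_2\lhd\cdots\}$ and $T_i=\tau_{\rho_1}+\dots+\tau_{\rho_i}$, with $T_0=0$. The {\em position} of $a$ under a closed vector $\lambda$ is $p_a(\lambda)=\sum_{\rho\in\C(a)}\lambda_\rho$. By closedness, the position determines $\lambda$ on $\C(a)$. Hence $u_a(x^\lambda)=f_a(p_a(\lambda))$ for a function $f_a$ that is affine on each {\em piece} $[T_{i-1},T_i]$, with slope $u_a(\chi^{\rho_i})$. By Theorem~\ref{thm:rotations}(i), $f_a$ is non-increasing if $a\in S$ and non-decreasing if $a\in L$.

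Let $\V=\{b_1<\dots<b_N\}$ be the set of all values $f_a(T_i)$, over all $a\in A$ and all $i\geq0$. It has polynomial size, and every attainable utility lies in $[b_1,b_N]$.

Call an interval {\em feasible} if it contains all $u_a(x)$, $a\in A$, for some stable allocation $x$. The interval test of Sheng--Yokoi \cite{SY26} carries over as follows.

\begin{lemma}
\label{lem:interval}
In polynomial time, one can decide whether a closed interval with rational endpoints is feasible and, if so, find a witnessing allocation.
\end{lemma}

\begin{proof}
By monotonicity, the positions at which $f_a$ lies in the interval form a range $[\alpha_a,\beta_a]$, which binary search finds. If some range is empty, we reject. If $T_{i-1}<\alpha_a\leq T_i$, then for closed $\lambda$ the condition $p_a(\lambda)\geq\alpha_a$ is equivalent to $\lambda_{\rho_i}\geq\alpha_a-T_{i-1}$.

Give each rotation the largest of these lower bounds, or $0$ if it has none. Then raise every strict predecessor $\rho$ of a positive rotation to $\tau_\rho$. This gives the least closed vector satisfying all lower bounds. The interval is feasible if and only if this vector satisfies $p_a(\lambda)\leq\beta_a$ for all $a\in A$.
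\end{proof}

Applying this test to all pairs of values of the functions $f_a$ solves both versions in time polynomial in the input size and $\max_e c_e$. The hardness therefore lies only in locating the interval. For rational $t$, define
\[
\rad(t)=\min\{\|u(x)-t\one\|\mid x\text{ is a stable allocation}\}.
\]
By Lemma~\ref{lem:interval} and binary search, $\rad(t)$ and a minimizer $x$ can be computed in polynomial time. This $x$ has $\Dd(x)\leq2\rad(t)$. Also, $|\rad(t)-\rad(t')|\leq|t-t'|$.

Fix an optimal allocation $x^*$ for the difference version, and let $[t^*-r^*,t^*+r^*]$ be the smallest interval containing its utilities. Then $t^*$ and $r^*$ are integers, the optimum is $2r^*$, and $\rad(t^*)=r^*=\min_t\rad(t)$.

A {\em cell} is an open interval $(b_j,b_{j+1})$. It is feasible if and only if $[b_j+1,b_{j+1}-1]$ is.

\begin{lemma}
\label{lem:cell}
For each feasible cell $J$, one can compute in polynomial time a translate $\Gamma_J\subseteq\Z^A$ of a lattice such that the utility vectors of stable allocations that lie in $J^A$ are exactly the points of $\Gamma_J\cap J^A$.
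\end{lemma}

\begin{proof}
Let $J=(b_j,b_{j+1})$, and find a closed vector $\mu$ with $u(x^\mu)\in J^A$. Let $F$ be the set of rotations $\rho$ that involve an agent of $A$ and satisfy $0<\mu_\rho<\tau_\rho$. Define
\[
\Gamma_J=u(x^\mu)+\sum_{\rho\in F}\Z\,u(\chi^\rho).
\]
For $a\in A$, we have $u_a(x^\mu)\notin\V$, so $p_a(\mu)$ is in the interior of a piece. Hence $a$ lies on exactly one rotation $\rho(a)\in F$. The values of $f_a$ at the ends of this piece belong to $\V$, so one is at most $b_j$ and the other is at least $b_{j+1}$.

Suppose that $\lambda$ is closed and $u(x^\lambda)\in J^A$. By monotonicity, $p_a(\lambda)$ lies in the interior of the same piece. Thus $u_a(x^\lambda)=u_a(x^\mu)+(\lambda_{\rho(a)}-\mu_{\rho(a)})\,u_a(\chi^{\rho(a)})$ for every $a\in A$, which shows $u(x^\lambda)\in\Gamma_J$.

Conversely, suppose that $v=u(x^\mu)+\sum_{\rho\in F}z_\rho u(\chi^\rho)$ lies in $J^A$, with integers $z_\rho$. For $\rho\in F$, the coordinate of any agent of $A$ on $\rho$ shows that $0<\mu_\rho+z_\rho<\tau_\rho$. Adding $z$ to $\mu$ therefore changes neither the set of positive coordinates nor the set of coordinates at their upper bound. So $\mu+z$ is closed, and $u(x^{\mu+z})=v$.
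\end{proof}

\subsection{Algorithm Description}

It is useful to let the lattice subroutine have two different guarantees. A {\em $(\gamma,\gamma')$-solver} takes a translate $\Gamma\subseteq\Q^{k+1}$ of a lattice. Whenever $\Gamma$ meets $[-1,1]^{k+1}$, it returns a point of $\Gamma$ in $[-\gamma,\gamma]^k\times[-\gamma',\gamma']$. A $\gamma$-approximation for $\CVP$ in dimension $k+1$ is a $(\gamma,\gamma)$-solver.

Let $\gamma>1$ and $\gamma'\geq1$ be rational, and put $K=\lceil\gamma/(\gamma-1)+\gamma'\rceil$. The {\em grid} is the set of pairs $(t_0,h)$ such that
\[
h\in\{1,2,4,\dots\},\quad h\leq b_N-b_1+1,\quad t_0=b+ih\ \text{ for some }b\in\V\text{ and integer }|i|<2K.
\]
Given $r>0$, call a grid pair {\em admissible} if $t_0$ lies in a feasible cell $J$, $\dist(t_0,\V)\geq Kh$, and $h>(\gamma-1)r$. For such a pair, define the translated lattice
\[
\Gamma(t_0,h)=\left\{\left(\frac{v-t\one}{r},\ \frac{t-t_0}{h}\right)\ \middle|\ v\in\Gamma_J,\ t\in\Z\right\}.
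\]
The procedure $\textsc{Search}(r)$ has three steps.
\begin{enumerate}
\item Compute $\rad(t_0)$ for every grid pair $(t_0,h)$.
\item For every admissible pair, run the solver on $\Gamma(t_0,h)$. If it returns a point, read off $t$ from the last coordinate and compute $\rad(t)$.
\item If a computed value is at most $\gamma r$, return its allocation. Otherwise, fail.
\end{enumerate}

\begin{lemma}
\label{lem:search}
The following statements hold.
\begin{description}
\item[\normalfont(i)] If $r^*\leq r$, then some grid pair has $\rad(t_0)\leq\gamma r$, or $\Gamma(t_0,h)$ meets $[-1,1]^{k+1}$ for some admissible pair.
\item[\normalfont(ii)] If $(t_0,h)$ is admissible and $(v,t)$ defines a point of $\Gamma(t_0,h)$ in $[-\gamma,\gamma]^k\times[-\gamma',\gamma']$, then $\rad(t)\leq\gamma r$.
\end{description}
In particular, $\textsc{Search}(r)$ succeeds whenever $r^*\leq r$.
\end{lemma}

\begin{proof}
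If $h>(\gamma-1)r$, then the choice of $K$ gives
\begin{equation}
\label{eq:inside}
r+h\leq\gamma r+\gamma'h<Kh.
\end{equation}
In (ii), this yields $\|v-t_0\one\|<Kh\leq\dist(t_0,\V)$. Hence $v\in J^A$. By Lemma~\ref{lem:cell}, $v$ is the utility vector of a stable allocation, so $\rad(t)\leq\|v-t\one\|\leq\gamma r$.

For (i), let $b\in\V$ be nearest to $t^*$, and let $D=|t^*-b|$. If $D<K$, then $(t^*,1)$ is a grid pair and we are done. Otherwise, take the power of two $h$ with $Kh\leq D<2Kh$. Let $t_0$ be the point between $b$ and $t^*$ at distance $\lfloor D/h\rfloor h$ from $b$. Then $(t_0,h)$ is a grid pair, $|t_0-t^*|<h$, and $\dist(t_0,\V)=|t_0-b|\geq Kh$.

If $h\leq(\gamma-1)r$, then $\rad(t_0)\leq r^*+h\leq\gamma r$. Otherwise, \eqref{eq:inside} gives $\|u(x^*)-t_0\one\|<Kh$, so all utilities of $x^*$ lie in the cell $J$ containing $t_0$. The pair is then admissible, and $u(x^*)\in\Gamma_J$ by Lemma~\ref{lem:cell}. Thus $(u(x^*),t^*)$ defines a point of $\Gamma(t_0,h)$ in $[-1,1]^{k+1}$.
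\end{proof}

\begin{theorem}
\label{thm:upper}
Given a $(\gamma,\gamma')$-solver as an oracle, the difference version can be approximated within $\gamma>1$ in time polynomial in $K$ and the length of the input, including $\gamma$ and $\gamma'$. In particular, it reduces to $\gamma$-approximate $\CVP$ in dimension $k+1$ in time polynomial in the input length, $\gamma$, and $1/(\gamma-1)$.
\end{theorem}

\begin{proof}
First run $\textsc{Search}(1/(2\gamma))$. If it succeeds, the returned allocation has gap at most $1$. All utilities are even, so this gap is $0$.

Otherwise, $1\leq r^*\leq b_N-b_1$, and $\textsc{Search}(b_N-b_1)$ succeeds. By bisection, find an integer $r\geq1$ such that $\textsc{Search}(r)$ succeeds and either $r=1$ or $\textsc{Search}(r-1)$ fails. By Lemma~\ref{lem:search}, $r\leq r^*$. The returned allocation has gap at most $2\gamma r\leq\gamma\cdot2r^*$. The grid has $O(KN\log(b_N-b_1+2))$ pairs, which gives the time bound.
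\end{proof}

\begin{corollary}
For some $\gamma=O(\sqrt{k\log k})$, the $\gamma$-promise problem of the difference version is in $\mathrm{coNP}$. Hence it is not NP-hard under many-one reductions unless $\mathrm{NP}=\mathrm{coNP}$.
\end{corollary}

\begin{proof}
Take an integer $\gamma=\gamma'\geq2$ for which Theorem~\ref{thm:peikert} applies in dimension $k+1$, and let the threshold be $2r$. The verifier checks that $\rad(t_0)>\gamma r$ for every grid pair. For every admissible pair, it also checks a certificate from Theorem~\ref{thm:peikert} that $\Gamma(t_0,h)$ is far from the origin. If $r^*>\gamma r$, then each $\Gamma(t_0,h)$ is at distance more than $\gamma$ from the origin by Lemma~\ref{lem:search}(ii), so all checks can be passed. If $r^*\leq r$, then some check fails by Lemma~\ref{lem:search}(i).
\end{proof}

Standard polynomial-time algorithms for $\CVP$ have exponential factors, and using them directly would make $K$ exponential. However, a large $\gamma$ does not increase $K$ as long as $\gamma'$ is small. The following lemma provides such a solver.

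\begin{lemma}
\label{lem:solver}
There is a polynomial-time $(d^22^{d+8},d)$-solver, where $d=k+1$.
\end{lemma}

\begin{theorem}
\label{thm:algorithms}
The difference version can be {\normalfont(i)} approximated within $2^{O(k)}$ in polynomial time, and {\normalfont(ii)} solved exactly in $k^{O(k)}$ times polynomial time.
\end{theorem}

Part (i) follows from Theorem~\ref{thm:upper} and Lemma~\ref{lem:solver}. The lemma and part (ii) are proved in Appendix~\ref{app:proofs}.

\section{Comparison with Related Objectives}
\label{sec:comparison}

We now examine two variants that remain NP-hard but can be approximated arbitrarily well. Throughout, $1/\varepsilon$ is a positive integer.

\subsection{The Ratio Version}

\begin{theorem}
The ratio version is NP-hard, even for disjoint unions of $2\times2$ markets with $A=L$. It has an FPTAS for all markets and all $A$.
\end{theorem}

\begin{proof}
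In the instances of Corollary~\ref{cor:hard}, let each laboratory score its first choice $2$ and its second choice $1$, and let its utility be its average score. In state $z$ this is $1+z/q\in[1,2]$, and $\Dd$ is unchanged. Hence $\Dd(x)/2\leq\Dr(x)-1\leq\Dd(x)$. A minimizer of $\Dr$ is thus $2$-approximate for $\Dd$, and finding one is NP-hard.

For the FPTAS, consider each $t=(1+\varepsilon)^i\leq b_N$ with $i\geq0$. By Lemma~\ref{lem:interval} and binary search, find the least integer $t'$, if any, such that $[t,t']$ is feasible. Return the best of the witnessing allocations. Suppose that an optimal allocation has smallest utility $\underline u\geq1$ and largest utility $\overline u$. Some $t$ lies in $(\underline u/(1+\varepsilon),\underline u]$, and for this $t$ we get $t'\leq\overline u$. Thus $t'/t\leq(1+\varepsilon)\overline u/\underline u$.
\end{proof}

\subsection{Comparing Agents from Both Sides}

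Lemma~\ref{lem:encoding} needs many disjoint intervals in which the best solution might lie. The opposed interests of the two sides rule this out.

\begin{lemma}
\label{lem:meet}
If $A$ contains one whole side and at least one agent of the other side, then any two feasible intervals intersect.
\end{lemma}

\begin{proof}
Let $L\cup\{s\}\subseteq A$ with $s\in S$; the other case is symmetric. Two disjoint feasible intervals would give closed vectors $\lambda,\mu$ with $u_a(x^\lambda)<u_a(x^\mu)$ for all $a\in A$. Then $p_s(\lambda)>p_s(\mu)$, so $\lambda_\rho>\mu_\rho$ for some rotation $\rho$.

Let $\ell$ be a laboratory on $\rho$. The rotations before $\rho$ in $\C(\ell)$ are fully applied in $\lambda$, and those after $\rho$ are zero in $\mu$. Hence $p_\ell(\lambda)>p_\ell(\mu)$. This gives $u_\ell(x^\lambda)\geq u_\ell(x^\mu)$, a contradiction.
\end{proof}

\begin{theorem}
The difference version has an FPTAS if $A$ contains one whole side and at least one agent of the other side. It is NP-hard even for $A=S\cup L$ with average-rank utilities.
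\end{theorem}

\begin{proof}
Compute the largest integer $t^\circ$ such that $[t^\circ,b_N]$ is feasible. Then $t^*-r^*\leq t^\circ$ by maximality, and $t^\circ\leq t^*+r^*$ by Lemma~\ref{lem:meet}. Hence $r^\circ=\rad(t^\circ)$ satisfies $|t^*-t^\circ|\leq r^*\leq r^\circ\leq2r^*$. Evaluate $\rad$ at the points $t^\circ+i\varepsilon r^\circ$ for integers $|i|\leq1/\varepsilon$. One of them is within $\varepsilon r^\circ/2\leq\varepsilon r^*$ of $t^*$, and it yields gap at most $(1+\varepsilon)2r^*$.

For hardness, take a gadget instance and add three students and three laboratories of capacity $3$. All nine pairs among them are acceptable, and these agents rank one another above everyone else. Put one new laboratory at the top of the list of each old student. Put two new students at the top of the list of the laboratory $\ell'$ of each gadget. All new pairs have multiplicity $1$.

Each of the nine pairs is used in every stable allocation, since it would otherwise block. The remaining new pairs are therefore never used and never block. So the stable allocations correspond to those of the original instance.

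The new agents have average rank $2$. In gadget $i$, with $\xi_i=z_i/q_i\in[0,1]$, the average rank is $2-\xi_i$ for $\ell$, $2+\xi_i$ for both students, and $4-\xi_i$ for $\ell'$. The gap over all agents is thus $2+\max_i\xi_i-\min_i\xi_i$, which is the original gap plus $2$. Minimizing it is NP-hard by Corollary~\ref{cor:hard}.
\end{proof}

\section{Conclusion}

A compact rotation poset, agent-wise chains, and an efficient interval test do not suffice to make the minimum utility gap tractable. Integral stable allocations have all three. Yet with binary multiplicities and linear utilities, their difference version has the same approximability as $\CVP$ for all factors $\gamma>1$ with $\gamma$ and $1/(\gamma-1)$ polynomially bounded, up to a linear change of dimension.

Two questions remain. For total utilities with polynomially bounded integer weights, we prove NP-hardness (Theorem~\ref{thm:small}) but do not know whether a constant-factor approximation exists. Also, the best dependence of an exact algorithm on $k$ lies between $2^{\Omega(k)}$, under the Exponential Time Hypothesis, and $k^{O(k)}$.

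\appendix

\section{Omitted Proofs}
\label{app:proofs}

We prove the two statements deferred from Section~\ref{sec:upper}.

\begin{proof}[Proof of Lemma~\ref{lem:solver}]
Write $|\cdot|$ for the Euclidean norm. Multiply the first $k$ coordinates by $2^{-d-8}/d$. The promised point becomes a point $p^*\in\Gamma$ whose first $k$ coordinates have Euclidean length at most $2^{-d-8}$ and whose last coordinate lies in $[-1,1]$. It suffices to find $p\in\Gamma$ with $|p|\leq d$. In each round, we either find such a point or reduce the rank $m$ of $\Gamma$ while keeping $p^*$ in it. If $m=0$, we return the only point.

Compute an LLL-reduced basis $g_1,\dots,g_m$ of the underlying lattice \cite{LLL82}. Its Gram--Schmidt vectors satisfy $|\tilde g_i|^2\leq2|\tilde g_{i+1}|^2$, and its Gram--Schmidt coefficients have absolute value at most $1/2$.

Suppose first that $|\tilde g_i|\leq1$ for all $i<m$. The nearest-plane algorithm \cite{Bab86} finds $p\in\Gamma$ whose component orthogonal to $g_1,\dots,g_{m-1}$ is as short as possible, and whose component along each $\tilde g_i$ has length at most $|\tilde g_i|/2$. Then $|p|^2\leq|p^*|^2+d/4\leq2+d/4\leq d^2$, as required.

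Otherwise, $m\geq2$ and $|\tilde g_{m-1}|,|\tilde g_m|\geq2^{-d/2}$. The last two vectors of the dual basis are
\[
\frac{\tilde g_m}{|\tilde g_m|^2}\qquad\text{and}\qquad\frac{\tilde g_{m-1}}{|\tilde g_{m-1}|^2}-\nu\,\frac{\tilde g_m}{|\tilde g_m|^2}\quad\text{for some }|\nu|\leq\tfrac12.
\]
Both have length at most $H=2^{d/2+1}$. Name them $f$ and $f'$ so that their last coordinates satisfy $|f_d|\leq|f'_d|$. If $f'_d=0$, put $y=f$. If not, let $Q=\lceil4H\rceil\leq5H$. By continued fractions, find integers $1\leq i\leq Q$ and $|i'|\leq Q$ with $|if_d/f'_d-i'|\leq1/Q$, and put $y=if-i'f'$.

In both cases, $y$ is a nonzero dual lattice vector with $|y_d|\leq1/4$ and $|y|\leq10H^2=40\cdot2^d$. Hence
\[
|\langle y,p^*\rangle|\leq\frac14+\frac{40}{256}<\frac12.
\]
The values of $\langle y,\cdot\rangle$ on $\Gamma$ lie in one known coset of $\Z$, so this inequality determines $\langle y,p^*\rangle$. We intersect $\Gamma$ with the corresponding hyperplane by solving one linear Diophantine equation. The intersection has rank $m-1$ and contains $p^*$.

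It remains to bound the sizes of the numbers over the at most $d$ rounds. All lattices that occur are sublattices of the first, so they have a common denominator. Each round multiplies the determinant by at most $|y|\leq40\cdot2^d$. Hence all reduced bases have polynomial encoding length. So do the base points, if we reduce them by the nearest-plane algorithm in each round. If the promise is false, we stop when a step fails or this time bound is exceeded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algorithms}(ii)]
Set $b_0=b_1-1$ and $b_{N+1}=b_N+1$. We seek a shortest feasible interval $[t,t']$ with integer endpoints. Enumerate the indices $j,j'$ with $b_j<t\leq b_{j+1}$ and $b_{j'}\leq t'<b_{j'+1}$.

Consider the condition $u_a(x^\lambda)\geq t$. It always holds if $\min f_a\geq b_{j+1}$, and it never holds if $\max f_a\leq b_j$. Otherwise, some piece of $f_a$ has one end value at most $b_j$ and the other at least $b_{j+1}$. Let this piece be $[T_{i-1},T_i]$, with rotation $\rho$. For closed $\lambda$, the condition is equivalent to the linear inequality
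\[
f_a(T_{i-1})+u_a(\chi^\rho)\,\lambda_\rho\geq t.
\]
Indeed, the left-hand side equals $u_a(x^\lambda)$ if $0<\lambda_\rho<\tau_\rho$. If $\lambda_\rho\in\{0,\tau_\rho\}$, then by monotonicity the two quantities are both at most $b_j$ or both at least $b_{j+1}$. The condition $u_a(x^\lambda)\leq t'$ is treated in the same way.

These inequalities involve a set $F$ of at most $2k$ rotations. For each $\rho\in F$, guess whether $\lambda_\rho$ is $0$, is $\tau_\rho$, or lies strictly between. Discard the guess if it violates closedness within $F$. For every remaining guess, any values on $F$ that agree with it extend to a closed vector: fully apply the other strict predecessors of the positive rotations of $F$, and set the rest to zero.

Minimizing $t'-t$ for each choice gives at most $9^k(N+1)^2$ integer programs with at most $2k+2$ variables. Kannan's algorithm \cite{Kan87} solves each in $k^{O(k)}$ times polynomial time.
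\end{proof}

\section{Hardness for Other Value Functions}
\label{app:other}

Written as total utilities with integer weights, the instances of Theorem~\ref{thm:lower} have large weights. We first show that exact optimization is hard with small weights too. We use the encoding of satisfiability by residues due to Stockmeyer--Meyer \cite{SM73}; see \cite{DJK20} for related congruence systems.

\begin{theorem}
\label{thm:small}
The difference version is NP-hard when $A\subseteq L$ and the weights are nonnegative integers bounded by a polynomial in $k$. Under the Exponential Time Hypothesis, these instances cannot be solved in $2^{o(k)}$ times polynomial time.
\end{theorem}

\begin{proof}
Take a 3-SAT formula in which each clause has three distinct variables, and assign the $i$th prime $\pi_i$ to variable $i$. A {\em condition} $(m,[\alpha,\beta])$ on an integer $t$ requires that $t$ be congruent modulo $m$ to an integer in $[\alpha,\beta]$.

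For each variable, impose $(\pi_i,[0,1])$. For each clause, let $m$ be the product of its three primes, let $f$ be the residue modulo $m$ that encodes its falsifying assignment, and impose $(m,[f+1,f+m-1])$. By the Chinese remainder theorem, these conditions have a common solution if and only if the formula is satisfiable.

Let $\delta$ be the largest modulus. Multiply the modulus of each condition by a separate prime larger than $2\delta$, using the smallest such primes. This preserves solvability in both directions, since the residue of $t$ modulo each new prime can be chosen freely. Each condition $(m,[\alpha,\beta])$ now has $m>2\delta$ and $\beta-\alpha\leq\delta$. It is therefore equivalent to the two conditions $(m,[\beta-\delta,\beta])$ and $(m,[\alpha,\alpha+\delta])$ together.

We have obtained $k$ conditions of the form $(m,[b-\delta,b])$, where we may take $m\leq b<2m$. Such a condition says that $[t,t+\delta]$ meets $b+m\Z$. Let $\Pi$ be the product of all moduli.

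For each condition, take a gadget $G(3\Pi,0,3\Pi)$ and put its laboratory $\ell$ in $A$. Raise the capacity of $\ell$ by one. At the top of its list, add a student of capacity $1$ who accepts only $\ell$, with multiplicity $1$. This pair is used in every stable allocation, and the states are unchanged. Give the three partners of $\ell$ the weights $b,m,0$ in order of preference. The utility of $\ell$ in state $z$ is then $b+mz$.

If a stable allocation has gap at most $\delta$, then its smallest utility satisfies all conditions. Conversely, if the conditions are solvable, they have a solution $t\in[2\Pi,3\Pi)$. Each progression then has a term $b+mz\in[t,t+\delta]$ with $0\leq z\leq3\Pi$, and these states give gap at most $\delta$.

Finally, $k$ is twice the total number of variables and clauses, and all weights are polynomial in $k$. The last claim follows from the sparsification lemma \cite{IPZ01}.
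\end{proof}

Sheng--Yokoi \cite{SY26} also allow nonlinear value functions given by an oracle. For allocations, call a value function {\em consistent} if it does not decrease when a unit is moved to a preferred partner. The upper bounds of Section~\ref{sec:upper} do not extend to such functions.

\begin{theorem}
\label{thm:nonlinear}
Consider two gadgets of capacity $q$, where $A$ contains one laboratory from each and the value functions are consistent.
\begin{description}
\item[\normalfont(i)] Any algorithm that approximates the difference version within a finite factor, with probability at least $2/3$, needs $\Omega(q)$ value queries.
\item[\normalfont(ii)] Deciding whether the minimum difference is zero is NP-hard when one value function is linear and the other is an explicitly given quadratic.
\end{description}
\end{theorem}

\begin{proof}
Any increasing function of the number $z$ of units that a laboratory receives from its first choice is consistent.

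For (i), use two copies of $G(q,0,q)$. The first laboratory has value $2z$. The second has value $2z+1$, except at one uniformly random $z^*\in\{0,\dots,q\}$, where it has value $2z^*$. The only allocation of gap zero has states $(z^*,z^*)$, so the algorithm must find $z^*$. A query reveals only whether its argument equals $z^*$. Hence $T$ queries succeed with probability at most $(T+1)/(q+1)$.

For (ii), we use the theorem of Manders--Adleman \cite{MA78}: given positive integers $a,b,c$, it is NP-complete to decide whether $aX^2+bY=c$ has a solution in positive integers. We may assume $c\geq2$. Let $q=c+1$, and use two copies of $G(q,1,c)$ with values $az^2$ and $c-b(q-z)$, respectively. The states $(z_1,z_2)$ have gap zero exactly when $(X,Y)=(z_1,q-z_2)$ solves the equation. Every solution has $1\leq X,Y\leq c$, so it arises in this way.
\end{proof}

\end{document}
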